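\documentclass[a4paper]{amsart}

\usepackage[margin=3cm]{geometry}
\usepackage{palatino}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\Var}{\operatorname{Var}}

\title[One-cut risk profiles by interlacing]{Quadratic One-Cut Risk for Finite
Lattice Laws with Log-Concave Tails:\\ A Short Proof by Interlacing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\raggedbottom

\begin{abstract}
Let a loss take finitely many equally spaced values and have log-concave
cumulative and survival sequences.  Nistor and Popescu proved that the quadratic
error of its two-regime approximation, plotted against the mass to the left of
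the cut, has strictly increasing slopes.  By a further and longer argument they
showed that if the mean is a median and lies halfway between adjacent atoms,
then the cut at the mean is the only optimal one.  This note obtains both
statements from one inequality, which places an explicit number between any two
consecutive slopes and follows from a short induction.  Their two other
weak-symmetry criteria, valid for every finite law with a convex profile, are
recovered by evaluating a slope.
\end{abstract}

\maketitle

\section{Introduction}\label{sec:introduction}

A loss $X$ can be summarized by two levels, one for the outcomes below a
threshold and one for those above it.  With squared error this leads to
minimizing
\[
 \E\bigl[(X-a)^2\mathbf 1_{\{X\leq t\}}+(X-b)^2\mathbf 1_{\{X>t\}}\bigr]
\]
over the levels $a,b$ and the cut $t$.  For a finite law, optimize the levels
at each cut and plot the remaining error against $\Pp(X\leq t)$.  The polygon
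through these points is the \emph{risk profile}.

Nistor and Popescu \cite[Theorem~3.1]{np} proved that the slopes of this polygon
increase strictly when the atoms are equally spaced and the cumulative and
survival sequences are log-concave.  They went on to study the minimum under
weak symmetry, that is, when the two sides of the mean carry equal mass.  If the
mean is an atom, both cuts next to it are optimal.  If it falls in a gap, the
cut there is optimal exactly when the two boundary atoms are light enough.  If
it is the midpoint of the gap, that cut is always the unique optimum.  We prove
all of these statements from the definitions, each under its original
hypotheses.  The atomless and vector results of \cite{np} are not treated.

The proof compares two consecutive slopes $s_i,s_{i+1}$ with a third number.
Let $a_i$ and $b_i$ be the conditional means on the two sides of the cut between
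the atoms $x_i$ and $x_{i+1}$.  Under the lattice and log-concavity assumptions
we show that
\begin{equation}\label{eq:interlacing}
 s_i<(b_i-a_i)(x_i+x_{i+1}-a_i-b_i)<s_{i+1}.
\end{equation}
The outer terms give the convexity theorem.  Under midpoint weak symmetry the
middle term is zero, and this identifies the optimum.

The convexity proof in \cite{np} is already short.  It expands a tail sum as a
series of products and compares two such series term by term.  Our induction
uses the recursion behind that series, so the saving at this step is modest.
The main saving is that the same lines prove the midpoint result.  In
\cite[Corollary~4.3]{np} that result needs the boundary-mass criterion, a
geometric bound on a conditional tail, a second tail summation, an auxiliary
algebraic inequality and a separate argument for strictness.  Here it needs
none of them.  The same induction also handles log-concave masses, and the
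between-regime gain formula is never used.

Several ingredients are classical.  The objective is that of two-level
quantization \cite{lloyd} and of Otsu's thresholding \cite{otsu}.  The slope
formula is \cite[Proposition~2.1]{np}.  It is a form of the updating identities
of Welford and West \cite{welford,west}, which also underlie Hartigan's
reassignment rule for $k$-means; see \cite{telgarsky-vattani}.  The recursion
for mean residual lives is standard in reliability theory, as is their
monotonicity under log-concavity; see \cite{bagnoli-bergstrom} for the
continuous form of the latter.  For log-concave densities, uniqueness of the
optimum goes back to Trushkin and Kieffer \cite{trushkin,kieffer}, and weak
symmetry is studied in \cite{np-continuous}.  The later paper \cite{np-convex}
concerns stability and computation for convex losses.  The contribution of this
note is \eqref{eq:interlacing}, which we have not seen elsewhere, and the
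shorter proof it allows.

The note is arranged as follows.  Section~\ref{sec:profile} computes the slopes
of the profile, Section~\ref{sec:lattice} proves \eqref{eq:interlacing}, and
Section~\ref{sec:symmetry} deduces the weak-symmetry results.  A brief summary
closes the note.

\section{The quadratic risk profile of a finite law}\label{sec:profile}

This section fixes the notation, mostly that of \cite{np}, and expresses
optimality through the signs of two slopes.  Let $X$ take the values
$x_1<\cdots<x_n$, $n\geq2$, with probabilities $p_i>0$, and put
\[
 \mu:=\E X,\qquad P_i:=\sum_{j\leq i}p_j,\qquad T_i:=\sum_{j\geq i}p_j.
\]
For $0\leq i\leq n$ let
\[
 W_i:=\min_{a\in\R}\sum_{j\leq i}p_j(x_j-a)^2
     +\min_{b\in\R}\sum_{j>i}p_j(x_j-b)^2,
\]
so that $W_0=W_n=\Var(X)$.  The \emph{cuts} are the indices $1\leq i<n$, and a
cut is \emph{optimal} if it minimizes $W_i$ among them.  Its levels are
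$a_i:=\E[X\mid X\leq x_i]$ and $b_i:=\E[X\mid X>x_i]$.  The profile joins the
points $(P_i,W_i)$ and has slopes
\[
 s_i:=\frac{W_i-W_{i-1}}{p_i},\qquad 1\leq i\leq n.
\]
With $C_i:=\E(x_i-X)_+$ and $A_i:=\E(X-x_i)_+$, the residual radii are
\[
 L_i:=\frac{C_i}{\sqrt{P_{i-1}P_i}}\quad(i>1),\qquad
 R_i:=\frac{A_i}{\sqrt{T_iT_{i+1}}}\quad(i<n),\qquad L_1=R_n:=0.
\]
By \emph{reflection} we mean passing from $X$ to $-X$.  It reverses the order of
the atoms, exchanges $P$ with $T$ and $L$ with $R$, and changes the sign of the
slopes.

\begin{proposition}[Slope formula]\label{prop:slope}
For $1\leq i\leq n$ we have $s_i=L_i^2-R_i^2$.
\end{proposition}

\begin{proof}
Put the origin at $x_i$.  A block of atoms with mass $m>0$, first moment $c$ and
second moment $q$ has least cost $q-c^2/m$, and an atom at the origin affects
only $m$.  Hence joining $x_i$ to the atoms on its left costs
\[
 C_i^2\Bigl(\frac1{P_{i-1}}-\frac1{P_i}\Bigr)=p_iL_i^2,
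\]
or $0=p_1L_1^2$ if there are none.  By reflection, joining it to the atoms on
its right costs $p_iR_i^2$.  The difference is $W_i-W_{i-1}$.
\end{proof}

In particular $s_1<0<s_n$.  The profile is convex when $(s_i)$ is nondecreasing;
in \cite{np} this is expressed by saying that the signal $D_i=-s_i$ is
nonincreasing.  Since $W_i-W_{i-1}$ has the sign of $s_i$, for a convex profile
\begin{equation}\label{eq:test}
 \text{the cut $k$ is optimal}\quad\Longleftrightarrow\quad
 s_k\leq0\leq s_{k+1},
\end{equation}
and it is the only optimal cut when both inequalities are strict.

\section{Lattice log-concavity and interlacing}\label{sec:lattice}

We come to the main argument.  A positive sequence $(y_i)$ is log-concave when
the ratios $y_i/y_{i+1}$ are nondecreasing.  This hypothesis enters only through
the following observation.

\begin{lemma}[Monotone recursion]\label{lem:recursion}
Let $h>0$ and $0<c_1\leq\cdots\leq c_{n-1}$.  If $u_1=0$ and
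$u_{i+1}=c_i(u_i+h)$ for $1\leq i<n$, then $u_1<\cdots<u_n$.
\end{lemma}

\begin{proof}
We have $u_2>0=u_1$, and $u_i>u_{i-1}\geq0$ gives
$u_{i+1}=c_i(u_i+h)>c_{i-1}(u_{i-1}+h)=u_i$.
\end{proof}

The next statement is \cite[Theorem~3.1]{np} with \eqref{eq:interlacing} added
to its conclusion.

\begin{theorem}[Interlacing on a lattice]\label{thm:main}
Suppose that $x_{i+1}-x_i=h$ for $1\leq i<n$ and that $(P_i)_{i=1}^n$ and
$(T_i)_{i=1}^n$ are log-concave.  Then $L_1<\cdots<L_n$, $R_1>\cdots>R_n$, and
\eqref{eq:interlacing} holds for $1\leq i<n$.  Thus the slopes increase
strictly, and there is either one optimal cut or a pair of adjacent ones.
\end{theorem}

\begin{proof}
Let $u_i:=\E[x_i-X\mid X\leq x_i]=C_i/P_i$.  Equal spacing gives
$C_{i+1}/P_i=u_i+h$, so
\[
 u_{i+1}=\frac{P_i}{P_{i+1}}(u_i+h),\qquad L_{i+1}^2=u_{i+1}(u_i+h).
\]
By the first identity and Lemma~\ref{lem:recursion}, $0=u_1<\cdots<u_n$.  By the
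second identity and $L_1=0$,
\[
 L_i^2\leq u_i(u_i+h)<L_{i+1}^2,\qquad 1\leq i<n.
\]
Reflection replaces $u_i=x_i-a_i$ by $v_i:=b_i-x_{i+1}$ and yields
\[
 R_i^2>v_i(v_i+h)\geq R_{i+1}^2,\qquad 1\leq i<n.
\]
Subtracting and using Proposition~\ref{prop:slope}, we get
\[
 s_i<(u_i+v_i+h)(u_i-v_i)<s_{i+1},
\]
which is \eqref{eq:interlacing}.  At most one slope vanishes, so the last
assertion follows from \eqref{eq:test}.
\end{proof}

A second use of the lemma gives \cite[Corollary~3.2]{np}.

\begin{corollary}[Log-concave mass sequences]\label{cor:masses}
If the atoms are equally spaced and $(p_i)$ is log-concave, then
Theorem~\ref{thm:main} applies.
\end{corollary}

\begin{proof}
The numbers $w_i:=P_{i-1}/p_i$ satisfy $w_1=0$ and
$w_{i+1}=(p_i/p_{i+1})(w_i+1)$.  They increase by Lemma~\ref{lem:recursion}, and
so do the ratios $P_{i-1}/P_i=w_i/(w_i+1)$.  Thus $(P_i)$ is log-concave, and
reflection gives the same for $(T_i)$.
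\end{proof}

The middle term of \eqref{eq:interlacing} has a simple meaning.  It equals
$(t-a_i)^2-(b_i-t)^2$ at $t=(x_i+x_{i+1})/2$.  For an atomless law this
expression, with $t$ the threshold, is the derivative of the profile
\cite[Theorem~5.1]{np}.  So in the setting of Theorem~\ref{thm:main} the
continuous formula, read at the center of a gap, is the slope of a supporting
line of the discrete profile.

\section{Weak symmetry and the optimal cut}\label{sec:symmetry}

Throughout this section $X$ is weakly symmetric:
\begin{equation}\label{eq:weak}
 \Pp(X<\mu)=\Pp(X>\mu).
\end{equation}
The three statements below recover Corollary~4.1, Theorem~4.2 and Corollary~4.3
of \cite{np}.  Each is an instance of \eqref{eq:test}, and none depends on the
other two.  The first two allow an arbitrary finite support.

\begin{corollary}[Mean at an atom]\label{cor:atom}
Assume \eqref{eq:weak} and $\mu=x_k$.  Then $W_{k-1}=W_k$.  The cuts $k-1$ and
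$k$ are optimal if the profile is convex, and no other cut is optimal if the
slopes increase strictly.
\end{corollary}

\begin{proof}
Here $1<k<n$ and $A_k-C_k=\mu-x_k=0$.  Also $P_{k-1}=T_{k+1}$, whence $P_k=T_k$.
Therefore $L_k=R_k$ and $s_k=0$.  Now apply \eqref{eq:test}.
\end{proof}

Suppose next that $x_k<\mu<x_{k+1}$.  Then \eqref{eq:weak} says that
$P_k=T_{k+1}=1/2$, and so
\begin{equation}\label{eq:levels}
 a_k=\mu-d,\qquad b_k=\mu+d,\qquad\text{where } d:=\E[X-\mu\mid X>\mu].
\end{equation}
Put $z_-:=\mu-x_k$ and $z_+:=x_{k+1}-\mu$.

\begin{theorem}[Mean in a gap]\label{thm:gap}
Assume \eqref{eq:weak}, $x_k<\mu<x_{k+1}$, and that the profile is convex.  The
cut $k$ is optimal if and only if
\begin{equation}\label{eq:boundary}
 p_k\leq\frac{dz_-}{d^2+z_-^2}\quad(\text{when }k>1),\qquad
 p_{k+1}\leq\frac{dz_+}{d^2+z_+^2}\quad(\text{when }k+1<n).
\end{equation}
If the applicable inequalities are strict, no other cut is optimal.  Equality in
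one of them means that the neighboring cut on that side ties with $k$.
\end{theorem}

\begin{proof}
Let $k+1<n$, and write $p=p_{k+1}<1/2$ and $z=z_+$.  By \eqref{eq:levels},
$C_{k+1}=(d+z)/2$ and $A_{k+1}=(d-z)/2$.  Proposition~\ref{prop:slope} gives
\[
 s_{k+1}=\frac{(d+z)^2}{1+2p}-\frac{(d-z)^2}{1-2p}
        =\frac{4\bigl(dz-p(d^2+z^2)\bigr)}{1-4p^2}.
\]
By reflection, when $k>1$ the same expression with $p=p_k$ and $z=z_-$ equals
$-s_k$.  Since $s_1<0<s_n$, all the claims follow from \eqref{eq:test}.
\end{proof}

As noted in \cite{np}, convexity alone allows more than two cuts to tie.  An
explicit case is the law with masses $(5,3,1,1)/10$ on $\{-3,1,3,9\}$.  It has
mean $0$, satisfies \eqref{eq:weak}, and has $W_1=W_2=W_3=24/5$.

The midpoint case is read directly from the interlacing inequality.

\begin{corollary}[Mean at a lattice midpoint]\label{cor:midpoint}
Assume \eqref{eq:weak}, the hypotheses of Theorem~\ref{thm:main}, and
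$\mu=(x_k+x_{k+1})/2$.  Then $k$ is the only optimal cut.
\end{corollary}

\begin{proof}
By \eqref{eq:levels}, $a_k+b_k=2\mu=x_k+x_{k+1}$, so \eqref{eq:interlacing}
reads $s_k<0<s_{k+1}$.
\end{proof}

If the mean lies elsewhere in the gap and the other hypotheses are kept, the
middle term of \eqref{eq:interlacing} at $i=k$ is $2d(z_+-z_-)$.  Hence the
condition in \eqref{eq:boundary} for the atom farther from the mean holds
automatically, and only the nearer atom has to be checked.

\section{Conclusion}\label{sec:conclusion}

For a finite, equally spaced law with log-concave cumulative and survival
sequences, one monotone recursion places an explicit number between each pair of
consecutive slopes of the risk profile.  The strict increase of the slopes and
the optimality of the central cut under midpoint weak symmetry are both
contained in this inequality.  The remaining weak-symmetry criteria require only
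a convex profile and the slope formula.

\end{document}
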